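# Concentration Inequalities from Distribution Independent Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a bounded function of $n$ variables has variance at most one under every product measure. For unrestricted $n$ we determine its possible laws exactly, up to weak limits: they are the laws with variance at most one on every quantile interval. The worst tails are exponential, with explicit optimal constants. For fixed $n$ the tails are Gaussian with a variance factor of order $\ln n$, and this order is optimal. Bounding a fixed moment of the Efron-Stein estimate under every product measure helps little: in high dimension a deviation $t$ can still have probability $\exp(-o(t\ln t))$.

## 1 Introduction

For more than two decades the entropy method has been a standard way of turning the Efron-Stein inequality into exponential bounds. The Efron-Stein inequality [11] bounds the variance of a function $Z$ of independent variables by the expectation of a sensitivity function $V_+$. A uniform bound on $V_+$ gives a Gaussian upper tail [2], and a moment of $V_+$ controls a corresponding moment of the upper deviation [1].

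Maurer [7] replaced $V_+$ by a larger quantity $\Delta_+$, which does not depend on the distribution of the variables. His inequalities for travelling salesman tours and eigenvalues therefore hold for all product measures at once. Their variance factor $\|\Delta_+\|_\infty$ is the worst case, over all product measures, of the rough variance estimate $E[\Delta_+]$.

This suggests a question which we have not found in the literature. *What concentration follows from the worst case of a finer estimate, such as $E[V_+]$, or from the worst case of the variance itself?* For a single measure the variance gives only Chebyshev's inequality. But product measures are closed under fixing and reweighting coordinates, so a bound which holds for all of them says much more.

We prove three theorems. The first describes, up to weak limits, all laws compatible with a distribution independent variance bound. The second finds the effect of the number of variables, up to absolute constants. The third shows that no finite moment of $V_+$, even if bounded under every product measure, can replace $\|\Delta_+\|_\infty$. It does not even guarantee Poissonian tails.

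The first theorem rests on an analogy with functions of bounded mean oscillation (BMO). Exponential tails with some constant already follow from the John-Nirenberg inequality for martingales [5], and Slavin and Zatitskii [10] obtained dimension free bounds for BMO spaces defined by semigroups. Our necessary condition adapts a rearrangement argument of Klemes [6] to product measures. For sufficiency we combine Vasyunin's splitting argument (see [9]) and the homogenization idea of Stolyarov and Zatitskiy [13] with the central limit theorem. The third theorem needs a different construction, based on the noise sensitivity of extreme values, which is familiar from the tribes function (see [8]).

Section 2 states the theorems and proves the decomposition behind the first. Section 3 draws consequences. The remaining proofs are in the appendix.

## 2 Main Results

Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of measurable spaces and $Z$ a bounded measurable function on $\Omega$. A product measure always means a product $\mu=\mu_1\otimes\dots\otimes\mu_n$ of probability measures, not necessarily identical. We write $E$, $\Pr$ and $Var$, with a subscript when the measure needs to be named. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. Their values may change from line to line.

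Let $\mathbf{x}_{y,k}$ be $\mathbf{x}$ with its $k$-th coordinate replaced by $y$. The two sensitivity functions are

$$V_+(\mathbf{x})=\sum_k\int\left(Z(\mathbf{x})-Z(\mathbf{x}_{y,k})\right)_+^2d\mu_k(y),\qquad \Delta_+(\mathbf{x})=\sum_k\Big(Z(\mathbf{x})-\inf_yZ(\mathbf{x}_{y,k})\Big)^2 .$$

Taking suprema over all product measures, define

$$\sigma^2(Z)=\sup_\mu Var_\mu(Z),\qquad v_p(Z)=\sup_\mu\|V_+\|_{L^p(\mu)}\quad(1\le p\le\infty).$$

Then

$$\sigma^2(Z)\le v_1(Z)\le v_p(Z)\le v_\infty(Z)=\|\Delta_+\|_\infty . \tag{1}$$

The first inequality is Efron-Stein. For the equality, let each $\mu_k$ put a little mass on $x_k$ and the rest on a near minimizer $y$. Theorem 1 of [7] states that

$$\Pr\{Z-E[Z]\ge t\}\le\exp\left(\frac{-t^2}{2v_\infty(Z)}\right). \tag{2}$$

We begin at the other end of the chain (1). Let $P$ be a law on $\mathbb{R}$ with finite variance and nondecreasing quantile function $q$. For an interval $I\subseteq(0,1)$ let $P_I$ be the law of $q$ under the uniform distribution on $I$, and set

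$$\operatorname{osc}(P)=\sup_I\sqrt{Var(P_I)}.$$

This is the quadratic BMO seminorm of $q$.

**Theorem 1** *(i) If $P$ is the law of $Z$ under any product measure, then $\operatorname{osc}(P)\le\sigma(Z)$.*

*(ii) Conversely, if $\operatorname{osc}(P)\le1$, then there are functions $Z_j$ on cubes $\{-1,1\}^{n_j}$ with $\sigma(Z_j)\le1$, whose laws under the uniform measure converge weakly to $P$.*

No constant is lost in either direction. The standard exponential law has $\operatorname{osc}(P)=1$, so $\sigma^2$ cannot replace $v_\infty$ in (2). Heavy tails do, however, require many variables.

**Theorem 2** *Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For every product measure and every convex $\Psi:\mathbb{R}\to\mathbb{R}$,*

$$E\left[\Psi(Z-E[Z])\right]\le E\left[\Psi\left(2\sigma(Z)\sum_{m=1}^n\frac{\epsilon_m}{\sqrt m}\right)\right]. \tag{3}$$

*In particular, for $t>0$,*

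$$\Pr\{\pm(Z-E[Z])\ge t\}\le\exp\left(\frac{-t^2}{8\sigma^2(Z)(1+\ln n)}\right). \tag{4}$$

*For $2\le r\le n$, the supremum of $\|Z-E[Z]\|_r$ over all products of $n$ probability spaces and all $Z$ with $\sigma(Z)\le1$ lies between two absolute multiples of*

$$\min\left\{r,\sqrt{r\ln(en/r)}\right\}. \tag{5}$$

Thus every distribution independent variance bound is a Gaussian variance factor up to a logarithm. Taking $r$ of order $\ln n$ in (5) shows that the logarithm is needed.

One might still hope that a variance bound obtained from the Efron-Stein inequality is better behaved. The next theorem shows that the gain is small.

**Theorem 3** *Let $1\le p<\infty$. For every $t\ge3$ there are $n$ and a function $Z$ on $\{-1,1\}^n$ with $v_p(Z)\le1$ and $v_p(-Z)\le1$ such that, under the uniform measure,*

$$\Pr\{Z-E[Z]\ge t\}\ge\exp\left(-C_p\,t\,(\ln t)^{1-1/(2p)}\right).$$

So $\|\Delta_+\|_\infty$ is the only member of (1) which gives a dimension free Gaussian upper tail. The proof in [7] also gives a lower tail with exponent of order $t\ln t$, and the function $-Z$ shows that this too fails for finite $p$.

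For $p=1$, Theorem 3 and Corollary 5 below place the worst exponent between $ct$ and $Ct\sqrt{\ln t}$. We do not know its exact order. The value of $n$ in the construction is very large, and we do not estimate it.

We end this section with the decomposition behind Theorem 1 (i), a version of F. Riesz's rising sun lemma. It covers the event $\{Y>a\}$ by a mixture of product measures under each of which $Y$ has mean exactly $a$.

**Proposition 4** *Let $\mu$ be a product measure, $Y$ bounded and measurable, and $a\ge E_\mu[Y]$. There is a measurable $h:\Omega\to[0,1]$, equal to $1$ on $\{Y>a\}$, with the following property. If $U$ is bounded and measurable, and $E_\nu[U]\le0$ for every product measure $\nu$ with $E_\nu[Y]=a$, then $E_\mu[hU]\le0$.*

**Proof.** Let $M_k=E[Y\mid x_1,\dots,x_k]-a$, so that $M_0\le0$, and let $E_k$ denote integration in $x_k$. On $\{M_{k-1}\le0\}$ the ratio

$$\theta_k=\frac{E_k[(M_k)_+]}{E_k[(M_k)_-]}$$

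lies in $[0,1]$, with $0/0=0$. Elsewhere put $\theta_k=0$. Define

$$d_k=1_{\{M_k>0\}}+\theta_k1_{\{M_k\le0\}},\qquad w_k=\prod_{j\le k}(1-d_j),\qquad h=1-w_n=\sum_kw_{k-1}d_k .$$

Since $M_n=Y-a$, we have $h=1$ on $\{Y>a\}$.

Fix $x_1,\dots,x_{k-1}$ with $w_{k-1}>0$. Then $M_{k-1}\le0$, so $E_k[d_kM_k]=0$. The measure

$$\delta_{x_1}\otimes\dots\otimes\delta_{x_{k-1}}\otimes d_k\mu_k\otimes\mu_{k+1}\otimes\dots\otimes\mu_n$$

is therefore either zero or a positive multiple of a product measure under which $Y$ has mean $a$. Hence $E_\mu[w_{k-1}d_kU]\le0$. Now sum over $k$. ■

## 3 Applications

We first derive optimal deviation bounds. Then we show that a much weaker hypothesis already controls $\sigma$, and finally we return to the travelling salesman.

### 3.1 Optimal Deviation Bounds

**Corollary 5** *If $\sigma(Z)\le1$, then under every product measure*

$$\Pr\{|Z-E[Z]|\ge t\}\le\begin{cases}1&0\le t\le1,\\ t^{-2}&1\le t\le2,\\ \frac14e^{2-t}&t\ge2,\end{cases} \tag{6}$$

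*and*

$$E\left[e^{\beta(Z-E[Z])}\right]\le\frac{e^{-\beta}}{1-\beta}\qquad(0\le\beta<1). \tag{7}$$

*If $n$ is unrestricted, neither bound can be lowered for any $t$ or $\beta$.*

**Proof.** For a function on $(0,1)$ with variance at most one on every subinterval, (6) is due to Vasyunin and Volberg [15] and (7) to Slavin and Vasyunin [9]. Both are sharp in that setting. Monotone rearrangement preserves the hypothesis [12], so they are sharp among laws with $\operatorname{osc}(P)\le1$.

Theorem 1 (i) now gives the inequalities. In Theorem 1 (ii) the means converge, because the variances are bounded. Optimality follows from Fatou's lemma for (7), and from the portmanteau theorem and continuity in $t$ for (6). ■

Thus Chebyshev's inequality cannot be improved up to two units of $\sigma$, and beyond that point the decay is exponential.

### 3.2 From Weak to Exponential Concentration

The following analogue of a theorem of Strömberg [14] shows that $\sigma$ measures distribution independent concentration in a very weak sense as well.

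**Theorem 6** *Suppose that under every product measure $Z$ lies, with probability at least $3/4$, in some interval of length $w$. Then under every product measure*

$$\Pr\{Z>a\}\le\tfrac12\quad\Longrightarrow\quad\Pr\{Z>a+w\}\le\tfrac12\Pr\{Z>a\},$$

*and $\sigma(Z)\le\sqrt6\,w$. Conversely, the hypothesis holds with $w=4\sigma(Z)$.*

**Proof.** Let $\nu$ be a product measure with $\nu\{Z>a\}=1/2$. Its interval must meet $(-\infty,a]$, so $\nu\{Z>a+w\}\le1/4$. Apply Proposition 4 to $Y=1_{\{Z>a\}}$ at the level $1/2$, with $U=1_{\{Z>a+w\}}-\frac12Y$. Since $hU=U$, the implication follows.

Iterating it for $Z$ and $-Z$ from a median $M$ gives $\Pr\{|Z-M|>jw\}\le2^{-j}$. Hence

$$Var(Z)\le w^2\sum_{j\ge0}(2j+1)2^{-j}=6w^2.$$

The converse is Chebyshev's inequality. ■

A bound at the single confidence level $3/4$, valid for all product measures, therefore implies (4) and a rescaled form of (6).

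### 3.3 Conditioned Tours

Let $tsp$ be the length of a shortest tour through $n$ independent, arbitrarily distributed points of the unit square. Proposition 9 of [7] gives $\|\Delta_+\|_\infty\le4c_2$, where $c_2$ is an absolute geometric constant. Conditioning a law on an interval of values selects an interval of quantiles, so Theorem 1 yields

$$Var\left(tsp\mid a\le tsp\le b\right)\le4c_2$$

whenever the condition has positive probability, however small. Conditioning does not increase $\operatorname{osc}$, so (6) and (7) also hold for $tsp/(2\sqrt{c_2})$ under the conditioned measure. By Lemma 7 of [7], the same is true of Talagrand's convex distance, with variance bound $1$.

Devroye and Lugosi [4] proved related local estimates for functions on discrete cubes, and [3, Chapter 3] bounds differences of quantiles by the Efron-Stein inequality. Those arguments use pointwise bounds on a sensitivity function. Here only the resulting variance bound is used.

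## Appendix

We prove Theorems 1, 2 and 3 in this order. The letter $G$ denotes a standard Gaussian variable or vector, and $\Phi$ the standard normal distribution function.

**Lemma 7** *Fix $N$ and a bounded Lipschitz function $g$ on $\mathbb{R}^N$. For each $n$ let $X=\sum_kx_ka_k$, with $\mathbf{x}\in\{-1,1\}^n$ and $a_k\in\mathbb{R}^N$, and suppose that $\sum_k\|a_k\|^3\to0$. Let $X^*$ be Gaussian with the mean and covariance which $X$ has under $\mu$. Then $E_\mu[g(X)]-E[g(X^*)]\to0$, uniformly over product measures $\mu$.*

**Proof.** This is Lindeberg's argument. Approximate $g$ uniformly by a function with bounded third derivatives. Replace the $x_k$ one at a time by Gaussian variables with the same mean and variance. By Taylor's formula the $k$-th replacement costs $O(\|a_k\|^3)$. ■

Call a finitely supported law $P$ *$v$-realizable* if for every $\eta>0$ there is a measurable $f:\mathbb{R}\to\operatorname{supp}P$ of period one such that

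- the law of $f$ on $(0,1)$ is within $\eta$ of $P$ in total variation, and
- $Var(f(a+sG))\le v+\eta$ for all $a\in\mathbb{R}$ and $s>0$.

Point masses are $v$-realizable for every $v\ge0$.

**Lemma 8** *If $P_0$ and $P_1$ are $v$-realizable and all their mixtures have variance at most $v$, then $\theta P_0+(1-\theta)P_1$ is $v$-realizable for $0<\theta<1$.*

**Proof.** Take $f_0,f_1$ as in the definition. All functions below have values in one finite set, so laws which are close in total variation have close variances.

Let $O_0=(0,\theta)+\mathbb{Z}$ and $O_1=(\theta,1)+\mathbb{Z}$. On each component $(l,r)$ of these sets define

$$\psi(x)=\ln\frac{x-l}{r-x},\qquad w(x)=\frac1{\psi'(x)}=\frac{(x-l)(r-x)}{r-l}.$$

Then $w$ extends to a 1-Lipschitz function on $\mathbb{R}$ which vanishes exactly at the endpoints. Put $f=f_i(L\psi)$ on $O_i$. We choose first a small $\kappa$ and then a large $L$.

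Suppose $s\le\kappa w(a)$. For $|z|<1/\kappa$ the point $a+sz$ stays in the component of $a$. The function

$$g(z)=\frac{w(a)}s\left(\psi(a+sz)-\psi(a)\right)$$

satisfies $g(0)=0$ and $|1/g'(z)-1|\le\kappa|z|$. By a change of variables, the total variation distance between the law of $\psi(a+sG)$ and a Gaussian law tends to zero with $\kappa$, uniformly in such $a$ and $s$. For small $\kappa$ we obtain $Var(f(a+sG))\le v+2\eta$, whatever the value of $L$.

Suppose $s>\kappa w(a)$, and let $\gamma$ be the density of $a+sG$. Fix a value $y$, and let $\chi$ be $1_{\{f_i=y\}}$ minus its mean over a period. It has a primitive bounded by $1$. Integrate by parts on each component of $O_i$. The boundary terms vanish because $w$ does, so

$$\left|\int_{O_i}\chi(L\psi)\gamma\right|\le\frac1L\int|(\gamma w)'|\le\frac1L\left(1+\frac{E\left[|G|\,w(a+sG)\right]}s\right)\le\frac{2+1/\kappa}L .$$

For large $L$ the law of $f(a+sG)$ is therefore within $2\eta$ of the mixture of $P_0$ and $P_1$ with weights $\int_{O_i}\gamma$. This gives the variance bound. Letting $s\to\infty$ shows that the law of $f$ on $(0,1)$ is within $2\eta$ of $\theta P_0+(1-\theta)P_1$. Since $\eta$ was arbitrary, the lemma follows. ■

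**Proof of Theorem 1.** (i) Write $\sigma=\sigma(Z)$. Fix $I$ and let $a$ be the mean of $P_I$. We may assume that $P_I$ is not a point mass and, after passing to $-Z$ if necessary, that $a\ge E[Z]$.

Take $h$ from Proposition 4 with $Y=Z$. On $(0,1)$ put $y=q-a$ and $\tilde h(u)=E[h\mid Z=q(u)]$. Then $0\le\tilde h\le1$, and $\tilde h=1$ where $y>0$. The choices $U=\pm(Z-a)$ and $U=(Z-a)^2-\sigma^2$ give

$$\int\tilde hy=0,\qquad\int\tilde h\,(y^2-\sigma^2)\le0. \tag{8}$$

Set

$$\theta=\frac{\int_Iy_+}{\int y_+}\in(0,1],\qquad g=1_I-\theta\tilde h .$$

Then $g\ge0$ on $I$ and $g\le0$ off $I$. Also $\int gy_+=0$ and $\int gy=0$, so $\int gy_-=0$.

Let $-b_-<0$ and $b_+>0$ be the limits of $y$ at the endpoints of $I$, taken from inside $I$. Define

$$\phi=y^2-\sigma^2-\left(b_+-\frac{\sigma^2}{b_+}\right)y_+-\left(b_--\frac{\sigma^2}{b_-}\right)y_- .$$

Where $\pm y\ge0$ we have $\phi=(|y|-b_\pm)(|y|+\sigma^2/b_\pm)$. Since $y$ is monotone, $\phi\le0$ on $I$ and $\phi\ge0$ off $I$, almost everywhere. Hence

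$$\int g\,(y^2-\sigma^2)=\int g\phi\le0 .$$

Together with (8) this gives $\int_I(y^2-\sigma^2)\le0$, as required.

(ii) Truncation does not increase variances, so we may assume $|q|\le B$ with $B\ge1$. Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/(4B^2)$. We claim that every interval $I$ can be cut into intervals $I_0,I_1$, with $\theta=|I_0|/|I|\in[\delta,1-\delta]$, so that

$$\phi_\theta(s):=Var\left(sP_{I_0}+(1-s)P_{I_1}\right)\le1+\varepsilon\quad\text{for all }s\in[0,1]. \tag{9}$$

The function $\phi_\theta(s)$ is jointly continuous and concave in $s$, and it is at most $1+4B^2|s-\theta|$. Consider the set of $\theta$ for which (9) fails at some $s<\theta$, and the set for which it fails at some $s>\theta$. Both are relatively open, and by concavity they are disjoint. The first omits $\delta$ and the second omits $1-\delta$. They cannot cover the connected set $[\delta,1-\delta]$, which proves the claim.

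Cut $(0,1)$ in this way through finitely many generations, and replace $q$ by its averages over the final pieces. The pieces shrink geometrically, so the resulting law $\bar P$ is as close to $P$ as we like. By Jensen's inequality, (9) still holds at every cut. Applying Lemma 8 from the last generation upwards shows that $\bar P$ is $(1+\varepsilon)$-realizable.

Take the corresponding $f$ with $\eta=\varepsilon$, and convolve it with a narrow smooth probability density. This changes its law arbitrarily little in the weak topology. By Minkowski's inequality it preserves the bound $Var(f(a+sG))\le1+2\varepsilon$. Put

$$Z_n(\mathbf{x})=f\left(n^{-2/5}(x_1+\dots+x_n)\right).$$

Lemma 7, applied to $f$ and $f^2$, gives $\limsup_n\sigma^2(Z_n)\le1+2\varepsilon$. The law of $n^{1/10}G$ modulo one tends to the uniform law, so Lemma 7 also shows that under the uniform measure $Z_n$ converges in law to $f$ on $(0,1)$. Divide $Z_n$ by $\max\{1,\sigma(Z_n)\}$ and take a diagonal sequence. ■

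**Proof of Theorem 2.** Write $\sigma=\sigma(Z)$, and let $\mathbf{x},\mathbf{x}'$ be independent with law $\mu$. Define $\mathbf{x}^\epsilon$ by taking $x_k$ where $\epsilon_k=1$ and $x'_k$ elsewhere, and put $W(\epsilon)=Z(\mathbf{x}^\epsilon)-Z(\mathbf{x}^{-\epsilon})$. By Jensen's inequality the left side of (3) is at most $E[\Psi(W)]$.

Fix $\mathbf{x},\mathbf{x}'$. Then $W$ has mean zero, and its variance under the uniform measure on any subcube $Q$ is at most $4\sigma^2$. If $Q$ has $m\ge1$ free coordinates, Bessel's inequality shows that one of them satisfies $|E_Q[W\epsilon_k]|\le2\sigma/\sqrt m$. Fixing it splits $Q$ into halves on which $W$ has means $E_Q[W]\pm E_Q[W\epsilon_k]$. Since $\Psi(y+b)+\Psi(y-b)$ is nondecreasing in $|b|$, induction on $m$ gives

$$E_Q[\Psi(W)]\le E\left[\Psi\Big(E_Q[W]+2\sigma\sum_{j\le m}\epsilon_j/\sqrt j\Big)\right].$$

The case $m=n$ proves (3). Taking $\Psi$ exponential and using $\cosh z\le e^{z^2/2}$ proves (4).

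For the upper bound in (5), inequality (6) gives $Cr$. In (3), the terms with $m\le r$ contribute at most $4\sqrt r$ to the $r$-norm. By Khintchine's inequality the others contribute at most $C\sqrt{r\ln(en/r)}$.

For the lower bound let $S=x_1+\dots+x_m$ on $\{-1,1\}^m$. We first show that

$$\sigma\left(\ln(1+|S|)\right)\le C. \tag{10}$$

Given a product measure, put $s^2=Var(S)$ and $L=1+|E[S]|+s$, and let $0<u\le1/4$. Markov's inequality gives $\Pr\{1+|S|\ge L/u\}\le u$. Now consider the event $\{1+|S|\le uL\}$.

- If $1+s\ge\sqrt uL$, it has probability at most $C\sqrt u$, because every atom of $S$ has mass at most $C/(1+s)$ by the Berry-Esseen theorem.
- Otherwise it forces $|S-E[S]|\ge L/4$, and so has probability at most $16u$.

Thus $\ln(1+|S|)-\ln L$ has uniformly exponential tails, which proves (10).

Take $l$ disjoint blocks of even size $m$, with sums $S_1,\dots,S_l$, and let $Z=-l^{-1/2}\sum_j\ln(1+|S_j|)$. By (10), $\sigma(Z)\le C$. Under the uniform measure $E[Z]\le-c\sqrt l\ln m$, while $Z=0$ with probability at least $m^{-l}$. If $l\ln m\le r$, it follows that

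$$\|Z-E[Z]\|_r\ge c\sqrt l\ln m .$$

For $r\le\ln n$ choose $l=1$ and $m=2\lfloor e^r/2\rfloor$, which gives $cr$. For $r>\ln n$ choose $m=2\lfloor n/r\rfloor$ and $l=\max\{1,\lfloor r/(4\ln m)\rfloor\}$, which gives $c\sqrt{r\ln(en/r)}$. In both cases $lm\le n$ and $l\ln m\le r$. ■

The function in (10) does not prove Theorem 3. Its squared differences behave like $S^{-2}$, which is not integrable near a hyperplane. We need a set which looks as if it had codimension greater than $2p$ under every product measure. A fixed number of hyperplanes will not do, because the measure may randomize only those variables on which their equations agree. The next lemma supplies, for one scale, a constraint of constant probability which cannot be evaded by controlling a few coordinates.

**Lemma 9** *For every $\delta>0$ there is $\alpha>0$ such that for every integer $u\ge8$ there are $N$ and a Borel set $A\subseteq\mathbb{R}^N$ with $\Pr\{G\in A\}\ge\alpha$ and the following property. If $b\in\mathbb{R}^N$, $2/u\le s\le1$, and $B$ is a set of at most $e^{su/4}$ indices, then*

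$$\Pr\left\{\exists y\in A:\ |b_i+sG_i-y_i|<2/u\ \text{ for all }i\notin B\right\}\le\delta. \tag{11}$$

**Proof.** Let $k\ge32$ be large, depending only on $\delta$. Define

$$n_y(\zeta)=\#\{i:y_i>u-\zeta/u\},\qquad\lambda(\zeta)=E[n_G(\zeta)]=N\,\Phi(\zeta/u-u),$$

and choose $N$ so that $k\le\lambda(0)\le k+1$. We use the standard bounds $-1\le(\ln\Phi)''\le0$, and $z\le\Phi'(z)/\Phi(-z)\le z+1$ for $z\ge0$. They show that $\lambda$ is log-concave and that

$$\tfrac12\le(\ln\lambda)'\le2\quad\text{on }[-8,3u]. \tag{12}$$

Let $A$ consist of all $y$ such that

$$n_y(0)=0\quad\text{and}\quad\tfrac14\lambda(\zeta)\le n_y(\zeta)\le2\lambda(\zeta)\ \text{ for }\zeta=2,3,\dots,3u .$$

We have $\Pr\{n_G(0)=0\}\ge e^{-2(k+1)}$. Given this event, and for $\zeta$ in the stated range, $n_G(\zeta)$ is binomial with mean between $\lambda(\zeta)-\lambda(0)\ge\lambda(\zeta)/2$ and $\lambda(\zeta)$. By Chebyshev's inequality and (12), its constraint fails with probability at most $16/\lambda(\zeta)\le16e^{-\zeta/2}/k$. These bounds sum to at most $1/2$, so we can take $\alpha=\frac12e^{-2(k+1)}$.

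To prove (11), let $\tau=\lfloor su\rfloor$. Then $2\le\tau\le u$ and $|B|\le e^{\tau/2}\le\lambda(\tau)/8$. Let $n'(\zeta)$ be the count for the vector $b+sG$, restricted to indices outside $B$. The event in (11) implies

$$n'(-2)=0,\qquad n'(\tau+2)\ge\tfrac18\lambda(\tau),\qquad n'(2\tau+6)\le2\lambda(2\tau+8). \tag{13}$$

Each of these counts is a sum of independent indicators. Call their means $m_1,m_2,m_3$. The $i$-th indicators have means of the form $\Phi(z_i-h)$, $\Phi(z_i)$ and $\Phi(z_i+h)$, where $h=(\tau+4)/(su)\le3$. Since $\Phi(z)^2\le e^{h^2}\Phi(z-h)\Phi(z+h)$, the Cauchy-Schwarz inequality gives

$$m_2^2\le e^9m_1m_3 .$$

If $m_2\le\lambda(\tau)/16$ or $m_3\ge4\lambda(2\tau+8)$, then Chebyshev's inequality bounds the probability of (13) by $16/k$. Otherwise, by log-concavity and (12),

$$m_1\ge\frac{e^{-9}\lambda(\tau)^2}{1024\,\lambda(2\tau+8)}\ge\frac{e^{-9}\lambda(-8)}{1024}\ge ck,$$

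so $\Pr\{n'(-2)=0\}\le e^{-ck}$. For large $k$ both bounds are at most $\delta$. ■

Now fix $p$ and an integer $J\ge3$. Let $A_j$ be the set given by Lemma 9 for $\delta=4^{-p}$ and $u=2^j$. Define

$$A=\{0\}\times A_3\times\dots\times A_J\subseteq\mathbb{R}^N,$$

where $N$ now denotes the total dimension and the first coordinate has index $0$. Let $d(y)$ be the distance from $y$ to $A$ in the supremum norm, and put $\rho=2^{-J}+d$.

**Lemma 10** *Let $X$ be Gaussian in $\mathbb{R}^N$ with any mean and with covariance $s^2\Sigma$. Suppose that $0<s\le1$, that $\Sigma$ has unit diagonal, and that $\sum_{i\ne l}\Sigma_{il}^2\le32J^2$. Then*

$$s^{2p}E\left[\rho(X)^{-2p}\right]\le C_p(\ln J)^{2p-1}.$$

**Proof.** Condition on $X_0$. The remaining coordinates form a Gaussian vector $Y$ with covariance $s^2\Gamma$, where $\Gamma$ is a principal submatrix of $\Sigma$ minus a matrix of rank at most one. The number of eigenvalues of $\Gamma$ below $1/4$ is therefore at most $\frac{16}9\cdot32J^2+1\le D:=60J^2$. Let $\Pi$ be the orthogonal projection onto their eigenspaces.

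With an independent standard Gaussian vector $G'$ put $Y'=Y+s\Pi G'$. Its covariance is at least $s^2/4$ times the identity. Hence $Y'$ has the law of $b+(s/2)G$, where $b$ is random and independent of $G$.

With probability at least $1/2$, independently of $Y$, we have $\|\Pi G'\|^2\le2D$. On this event

$$|Y'_i-Y_i|\le s\sqrt{2D}\,\|\Pi e_i\|\quad\text{for all }i. \tag{14}$$

Write $r_j=s2^j$, and let $B_j$ be the deterministic set of indices for which the right side of (14) exceeds $2^{-j}$. Since $\sum_i\|\Pi e_i\|^2\le D$, we have $|B_j|\le2D^2r_j^2$. Choose $K=C\ln J\ge8$ so that $2D^2r^2\le e^{r/8}$ for all $r\ge K$. Whenever $r_j\ge K$, Lemma 9 applies to the $j$-th block of $Y'$, with $s/2$ in place of $s$.

Let $0\le m\le J$. If $d(X)<2^{-m}$ and (14) holds, then the event in (11) occurs in every block $j\le m$ with $r_j\ge K$. There are at least $\log_2(r_m/K)$ such blocks, and they are independent given $b$. Hence

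$$\Pr\{d(X)<2^{-m}\mid X_0\}\le\min\left\{1,\,2(K/r_m)^{2p}\right\}.$$

The event $d(X)<2^{-m}$ also requires $|X_0|<2^{-m}$, which has probability at most $1/r_m$. Since

$$\rho^{-2p}\le1+\sum_{m=0}^J4^{p(m+1)}1_{\{d<2^{-m}\}},$$

we obtain

$$s^{2p}E\left[\rho(X)^{-2p}\right]\le1+4^p\sum_mr_m^{2p-1}\min\left\{1,\,2(K/r_m)^{2p}\right\}\le C_pK^{2p-1}.$$

The last step sums two geometric series, over $r_m\le K$ and $r_m>K$. ■

**Proof of Theorem 3.** Let $a_1,\dots,a_n$ list every point of $\{-1,1\}^N$ equally often, and define

$$X(\mathbf{x})=\frac1{\sqrt n}\sum_kx_ka_k,\qquad F=-\ln\rho(X).$$

We keep $J$ fixed and let $n\to\infty$ through multiples of $2^N$.

Let $\mu$ be any product measure on $\{-1,1\}^n$, and put $s^2=\frac1n\sum_kVar(x_k)\le1$. Changing one variable moves $X$ by $2/\sqrt n$ in the supremum norm. For large $n$ it therefore changes $F$ by at most $4/(\sqrt n\,\rho(X))$. For both $F$ and $-F$ this gives

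$$V_+\le16\,T\rho(X)^{-2},\qquad T=\frac1n\sum_k\mu_k\{-x_k\}.$$

Here $0\le T\le1$, $E[T]=s^2/2$ and $Var(T)\le1/n$. The function $\rho^{-2p}$ is bounded and Lipschitz, so Lemma 7 yields, uniformly in $\mu$,

$$E_\mu\left[V_+^p\right]\le16^ps^{2p}E\left[\rho(X^*)^{-2p}\right]+o(1). \tag{15}$$

If $s<2^{-J}$, the main term is at most $16^p$. Suppose then that $s\ge2^{-J}$. Let $\pi$ be the probability measure on $\{-1,1\}^N$ which gives each $a_k$ the weight $Var(x_k)/(ns^2)$. Its density with respect to the uniform measure is at most $s^{-2}\le4^J$. The covariance of $X^*$ is $s^2\Sigma$, where $\Sigma_{il}=\int y_iy_l\,d\pi(y)$.

Consider the polynomial $g(y)=\sum_{i<l}\Sigma_{il}y_iy_l$, with norms taken under the uniform measure. Bonami's inequality for degree two [8, Chapter 9] states that $\|g\|_r\le(r-1)\|g\|_2$ for $r\ge2$. With $r=2J$ we get

$$\|g\|_2^2=\int g\,d\pi\le4^{J/r}\|g\|_r\le4J\|g\|_2 .$$

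Thus $\sum_{i\ne l}\Sigma_{il}^2=2\|g\|_2^2\le32J^2$, and Lemma 10 applies. By (15), for large $n$,

$$v_p(\pm F)\le C_p(\ln J)^{2-1/p}. \tag{16}$$

Under the uniform measure $X$ converges in law to $G$. The open set $\{d<2^{-J}\}$ has Gaussian measure at least $\Pr\{|G_0|<2^{-J}\}\,\alpha^{J-2}$, and on it $-\ln\rho\ge(J-1)\ln2$. Since $\rho(X)\ge2^{-J}+|X_0|$, we also have

$$\limsup_nE[F]\le E\left[\left(\ln(1/|G_0|)\right)_+\right]<1 .$$

For large $n$ it follows that

$$\Pr\{F-E[F]\ge(J-1)\ln2-1\}\ge e^{-C_pJ}.$$

Let $Z$ be $F$ divided by the square root of the right side of (16). The deviation just obtained becomes at least $J/\big(C_p(\ln J)^{1-1/(2p)}\big)$. This exceeds $t$ when $J$ is the integer part of a sufficiently large multiple, depending only on $p$, of $t(\ln t)^{1-1/(2p)}$. ■

## References

[1] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, *Moment inequalities for functions of independent random variables*, Annals of Probability (2005) 33: 514-560.

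[2] S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities using the entropy method*, Annals of Probability (2003) 31: 1583-1614.

[3] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[4] L. Devroye, G. Lugosi, *Local tail bounds for functions of independent random variables*, Annals of Probability (2008) 36: 143-159.

[5] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.

[6] I. Klemes, *A mean oscillation inequality*, Proceedings of the AMS (1985) 93: 497-500.

[7] A. Maurer, *Concentration inequalities for functions of independent variables*, Random Structures and Algorithms (2006) 29: 121-138.

[8] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[9] L. Slavin, V. Vasyunin, *Sharp results in the integral-form John-Nirenberg inequality*, Transactions of the AMS (2011) 363: 4135-4169.

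[10] L. Slavin, P. Zatitskii, *Dimension-free estimates for semigroup BMO and $A_p$*, arXiv preprint (2019).

[11] J. M. Steele, *An Efron-Stein inequality for nonsymmetric statistics*, Annals of Statistics (1986) 14: 753-758.

[12] D. Stolyarov, P. Zatitskiy, *Theory of locally concave functions and its applications to sharp estimates of integral functionals*, Advances in Mathematics (2016) 291: 228-273.

[13] D. Stolyarov, P. Zatitskiy, *Sharp transference principle for BMO and $A_p$*, Journal of Functional Analysis (2021) 281: 109085.

[14] J.-O. Strömberg, *Bounded mean oscillation with Orlicz norms and duality of Hardy spaces*, Indiana University Mathematics Journal (1979) 28: 511-544.

[15] V. Vasyunin, A. Volberg, *Sharp constants in the classical weak form of the John-Nirenberg inequality*, Proceedings of the London Mathematical Society (2014) 108: 1417-1434.
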